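# The Bayes oracle and the exact range of correlations in which the Benjamini–Hochberg procedure is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bogdan, Chakrabarti and Ghosh proved that the Benjamini–Hochberg procedure (BH) asymptotically attains the risk of the Bayes oracle in a sparse normal scale mixture with independent noise. We determine how much unknown Gaussian correlation this theorem tolerates, with no change to the procedure or its level α. Suppose that there are m tests, a proportion p of signals, correlations of size at most ρ, and largest eigenvalue at most 1+(B−1)ρ. The boundary is

$$\rho^{-1/2}\operatorname{arccosh}\Big(1+\frac{(1-\alpha)m}{\alpha B}\Big)\sim\log\frac1{\alpha p}.$$

On one side BH attains the oracle risk uniformly over all such correlation matrices. On the other side the worst risk ratio diverges, and we compute its exponent. When only the largest eigenvalue is restricted, we give a necessary and sufficient condition with no gap. If ρ → 0 and the smallest eigenvalue is at least 1−ρ, the same boundary holds relative to the oracle which also knows the correlation matrix.

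## 1. Introduction

In large multiple testing problems the signals are usually rare, and the test statistics are usually correlated in an unknown way. The procedure of Benjamini and Hochberg (BH, [2]) is nevertheless commonly applied to the marginal p-values. It is therefore useful to know which of its optimality properties survive correlation.

For independent statistics, Bogdan, Chakrabarti and Ghosh [4, Theorem 5] showed that BH at a suitable level has asymptotically the risk of the Bayes oracle. Their theorem needs at least $(\log m)^\gamma$ expected signals, with $\gamma>1$, and growth conditions on the signal size and the losses. A bounded expected number of signals was treated in the published version [3]. Neuvial and Roquain [17] obtained rates of convergence, Frommlet and Bogdan [9] allowed other priors, and Abraham, Castillo and Roquain [1] proved sharp minimax counterparts. These results concern independent noise.

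Under dependence, Bayes optimality has been proved for procedures which first remove a common factor. Roy and Bhandari [19] center equicorrelated statistics. Ghosh and Chakrabarti [10] residualize with respect to a known one-factor covariance. Work on unmodified BH under Gaussian dependence mostly concerns the false discovery proportion [6] and the false discovery rate [7], [13], [21]. Those quantities do not control the Bayes risk, since an event of small probability can carry a very large number of false rejections. The closest analysis of that number is by Finner, Dickhaus and Roters [8], who study the limiting expected error rate for exchangeable statistics.

In this paper we extend the theorem of [4] to unknown correlation matrices, restricted only by the size of their entries and their largest eigenvalue, and we find where the extension stops. The main result, Theorem 3, establishes the boundary displayed in the abstract. Two special cases describe it.

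- Let $p=m^{-\beta}$ and let the losses be fixed. If the correlations are bounded by a constant ρ and the largest eigenvalue by $m^b$, the boundary is $b+\beta\sqrt\rho=1$.
- With no restriction on the eigenvalues, the critical correlation is $\{\operatorname{arccosh}(1/\alpha)/\log(1/(\alpha p))\}^2$.

Theorem 4 shows in addition that any matrix with largest eigenvalue $O(mp)$ is harmless, even if it is singular. For the identity matrix it contains [4, Theorem 5], without the growth conditions.

Section 2 describes the model and Section 3 the oracle. Section 4, which contains the main work, bounds the number of rejections made by BH on pure noise. Section 5 proves the optimality theorems, and Section 6 is a discussion.

## 2. Statistical model

After division by the known noise standard deviation, the observations are

$$X_i=\mu_i+Z_i,\quad i=1,\dots,m,\qquad Z\sim N(0,\Sigma).$$

Here Σ is an unknown, possibly singular, correlation matrix. The $\mu_i$ are i.i.d. and independent of Z. Each is zero with probability $1-p$, and otherwise is a *signal* drawn from $N(0,u)$. We test $H_{0i}:\mu_i=0$. The model of [4] is the case $\Sigma=I$.

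A rule which makes V false rejections and misses T signals has risk $\delta_0EV+\delta_AET$. We put

$$k=mp,\qquad \delta=\delta_0/\delta_A,\qquad f=(1-p)/p,\qquad v=uf^2\delta^2 .$$

Let $\bar\Phi=1-\Phi$ be the standard normal tail and $p_i=2\bar\Phi(|X_i|)$. BH at level α finds the largest $Q\in\{0,\dots,m\}$ for which at least Q p-values are at most $\alpha Q/m$, and rejects the corresponding hypotheses. Its risk is denoted by $R_{BH}(\Sigma)$.

For $\rho\in(0,1]$ and $B\in\{1,\dots,m\}$, let $\mathcal C(\rho,B)$ be the class of correlation matrices with

$$\max_{i\ne l}|\Sigma_{il}|\le\rho,\qquad \lambda_{\max}(\Sigma)\le1+(B-1)\rho .$$

The first restriction is void when $\rho=1$, and the second when $B=m$. The class increases with ρ. It contains the block diagonal matrix $\Sigma^{\rho,B}$, which has $\lfloor m/B\rfloor$ blocks of size B with common correlation ρ, the remaining coordinates being independent.

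For a level $\gamma\in(0,1)$ define $a(\gamma)>0$ by

$$1+\frac Bm\big(\cosh a(\gamma)-1\big)=\frac1\gamma. \tag{2.1}$$

For levels bounded away from one and small $\varepsilon>0$,

$$a(\gamma)=\log\frac m{\gamma B}+O(1),\qquad a(\gamma)\ge\log\frac1\gamma,\qquad a\Big(\frac\gamma{1-\varepsilon}\Big)\ge\Big(1-\frac\varepsilon{1-\gamma}\Big)a(\gamma). \tag{2.2}$$

The last inequality follows from $\cosh(sa)-1\le s(\cosh a-1)$ for $s\in[0,1]$. We also use that $\bar\Phi(x)e^{x^2/2}$ is decreasing, so that $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

## 3. Bayes oracle and asymptotic optimality

All parameters may depend on m, and $m\to\infty$. We make two assumptions.

**(A)** $u\to\infty$, $v\to\infty$, $(\log v)/u\to C\in[0,\infty)$, $p\to0$ and $\liminf mp>0$.

**(L)** $\limsup\alpha<1$, $\ L:=\log\frac1{\alpha p}\sim\frac12\log v$, and $\alpha p\sqrt{v/\log v}\to0$.

The last two conditions in (L) are the level conditions (4.31) and (4.32) of [4], rewritten for $p\to0$.

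The Bayes oracle of [4] rejects $H_{0i}$ when $X_i^2>(1+1/u)\log\{(1+u)f^2\delta^2\}$. Its risk $R_{opt}$ does not depend on Σ. Put $\psi(x)=2\Phi(x)-1$, which is concave on $[0,\infty)$. By [4, Theorem 1], under (A),

$$R_{opt}=(1+o(1))\,k\delta_A\,\psi\big(\sqrt{(\log v)/u}\big). \tag{3.3}$$

Let $\kappa=R_{opt}/\delta_0$. Then $\kappa\asymp m\sqrt{(\log v)/v}$, and (L) gives

$$\alpha k=o(\kappa),\qquad \kappa=me^{-(1+o(1))L}. \tag{3.4}$$

**Definition.** BH is *asymptotically optimal on a class* of correlation matrices if $R_{BH}(\Sigma)/R_{opt}\to1$ uniformly on that class.

An oracle which also knows Σ, and uses the whole vector X for each decision, has a Bayes risk $R^*(\Sigma)\le R_{opt}$. The inequality can be strict to first order [10]. The following theorem gives a condition under which the two benchmarks agree. Its proof reveals extra information to the oracle, a standard device also used in [10].

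**Theorem 1** *Assume (A) and let $s_i^2=\operatorname{Var}(Z_i\mid Z_l,\,l\ne i)$. If $m^{-1}\sum_is_i^2\to1$, in particular if $\lambda_{\min}(\Sigma)\to1$, then $R^*(\Sigma)/R_{opt}\to1$.*

**Proof.** For the i-th decision reveal all $\mu_l$, and hence all $Z_l$, with $l\ne i$. Subtracting the conditional mean of $Z_i$ from $X_i$ leaves $\mu_i$ plus $N(0,s_i^2)$ noise. This pair is independent of what was revealed. So the i-th decision has risk at least $r(s_i)$, the Bayes risk of a single test with noise standard deviation $s_i$.

The function r is nondecreasing, since noise can be added. For fixed $s\in(0,1)$, formula (3.3) with $u/s^2$ in place of u, and the concavity of ψ, give $mr(s)\ge(s-o(1))R_{opt}$. The proportion of indices with $s_i<s$ tends to zero. Now let $s\uparrow1$. The special case follows from $s_i^2\ge\lambda_{\min}(\Sigma)$. □

## 4. The Benjamini and Hochberg procedure applied to pure noise

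Let $N(t)=\#\{i:2\bar\Phi(|Z_i|)\le t\}$, so that $EN(t)\le mt$. The number of rejections of BH at level γ applied to Z is

$$D(\gamma)=\max\{j\in\{0,\dots,m\}:N(\gamma j/m)\ge j\}.$$

We shall use three published inequalities.

- **Supermodular comparison** [15]. Let two centered Gaussian vectors have the same variances, and let each covariance of the first be at most the corresponding covariance of the second. Then the mean of a bounded supermodular function of the first is at most its mean for the second.
- **Hypercontractivity** [16]. If Y and W are jointly Gaussian, standard, and have correlation $\sqrt\rho$, then $\|E(F(Y)\mid W)\|_{1+r}\le\|F(Y)\|_{1+r\rho}$ for $r>0$.
- **Gaussian Hölder inequality** [5, Theorem 1(i)]. If $\lambda_{\max}(\Sigma)\le B$ and $F\ge0$, then $E\prod_iF(Z_i)\le\prod_i(EF(Z_i)^B)^{1/B}$.

The first two lemmas bound joint tails under weak and under strong correlation.

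**Lemma 1** *Let $Y\sim N(0,\Gamma)$, where Γ is a $q\times q$ correlation matrix whose off-diagonal entries have size at most $\varrho\le1/(2q)$. For $x>0$,*

$$P(Y_1\ge x,\dots,Y_q\ge x)\le\bar\Phi(x)^q\exp\Big(x^2\sum_{b<c}\Gamma_{bc}+3q^2\varrho\Big).$$

**Proof.** Put $\Delta=\Gamma-I$. It has trace zero and norm at most 1/2. Hence $\log\det\Gamma\ge-\operatorname{tr}\Delta^2\ge-q^2\varrho$, and $I-\Gamma^{-1}\preceq\Delta$. The density of Y relative to $N(0,I)$ is therefore at most $\exp(q^2\varrho+y^T\Delta y/2)$.

If all $y_b\ge x$, then $0\le y_by_c-x^2\le(y_b^2-x^2)/2+(y_c^2-x^2)/2$. Thus

$$\tfrac12y^T\Delta y\le x^2\sum_{b<c}\Gamma_{bc}+q\varrho\sum_b\tfrac12(y_b^2-x^2).$$

For a standard normal variable y conditioned to exceed x, the quantity $(y^2-x^2)/2$ is stochastically smaller than a standard exponential variable, because $\bar\Phi(y)e^{y^2/2}$ decreases. Integrating the last term therefore contributes at most $(1-q\varrho)^{-q}\le e^{2q^2\varrho}$. □

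**Lemma 2** *Let $Y_0,\dots,Y_d$ be jointly Gaussian and standard, with all correlations at most ρ. Let $S=\#\{b\ge1:Y_b\ge x\}$. For an integer $n\ge1$ and $r=\min\{n,\rho^{-1/2}\}$,*

$$P(Y_0\ge x,\ S\ge n)\le\bar\Phi(x)\Big(\frac{2rd}{n}\,\bar\Phi(x)^{1-\sqrt\rho}\Big)^r .$$

**Proof.** Let $h=\lceil r\rceil\le n$ and $\varphi(s)=(s-h+1)_+^r$. This function is nonnegative, nondecreasing and convex, and $\varphi(n)\ge(n/h)^r\ge(n/2r)^r$. It follows that $1\{Y_0\ge x\}\varphi(S)$ is a supermodular function of Y. To bound its mean we may therefore assume that all correlations equal ρ.

Given the common factor W, the events $\{Y_b\ge x\}$ are then independent, each with some probability $g(W)$. Since $(S-h+1)_+^h\le S(S-1)\cdots(S-h+1)$, Jensen's inequality gives $E(\varphi(S)\mid W)\le(dg(W))^r$. By hypercontractivity,

$$E\,1\{Y_0\ge x\}\varphi(S)\le d^rEg(W)^{1+r}\le d^r\bar\Phi(x)^{(1+r)/(1+r\rho)}.$$

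As $r\rho\le\sqrt\rho$, the exponent satisfies

$$\frac{1+r}{1+r\rho}=1+\frac{r(1-\rho)}{1+r\rho}\ge1+r(1-\sqrt\rho).$$

Dividing by $\varphi(n)$ completes the proof. □

In the rest of this section, for a level γ and a real number $j\in[1,m]$, we write

$$t=\gamma j/m=2\bar\Phi(x),\qquad P_j=P(N(t)\ge j).$$

An index i is an *exceedance* if $|Z_i|\ge x$. The next lemma separates clustered exceedances from scattered ones, in the spirit of the deletion method [12].

**Lemma 3** *Call $i\ne l$ neighbors if $|\Sigma_{il}|>\varrho$. Let H be the number of exceedances which have at least n exceedances among their neighbors. If $0<\varepsilon<1/2$, and the integers $q\ge0$, $n\ge1$ satisfy $qn\le\varepsilon j$ and $(q+1)\varrho\le1/2$, then*

$$jP_j\le\frac{EH}\varepsilon+j\Big(\frac\gamma{1-2\varepsilon}\Big)^{q+1}\exp\{(x^2+3)(q+1)^2\varrho\}. \tag{4.5}$$

**Proof.** Markov's inequality handles the event $H\ge\varepsilon j$. Suppose that $H<\varepsilon j$ and $N(t)\ge j$, and delete the exceedances counted by H. Choosing one of those which remain excludes at most n of them, namely itself and its neighbors. So there are at least $((1-2\varepsilon)j)^{q+1}$ ordered $(q+1)$-tuples of distinct exceedances, no two of which are neighbors.

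By Lemma 1, summed over indices and signs, the expected number of such tuples is at most $(\gamma j)^{q+1}\exp\{(x^2+3)(q+1)^2\varrho\}$. A second use of Markov's inequality gives (4.5). □

Lemmas 2 and 3 will suffice when $a(\gamma)$ is large. The exact form of (2.1) comes from the next lemma. Its second step is the pinning, or correlation rounding, argument of [14] and [18]; see also [11].

**Lemma 4** *Let $\ell\to\infty$, $\limsup\gamma<1$, and fix $\eta\in(0,1)$. Suppose that*

$$a:=a(\gamma)\le\log^2\ell,\qquad\sqrt\rho=\frac a{(1+\eta)\ell},\qquad B\rho\ge\ell .$$

*Put $z=\max\{x^2,\eta\ell/2\}$. Uniformly in $\Sigma\in\mathcal C(\rho,B)$ and in $j\ge\ell^{10}$ with $x^2\le2\ell$,*

$$-\log P_j\ge\min\Big\{2\ell,\ \frac{a^2}{2\rho z}-o(\ell)\Big\}.$$

**Proof.** We may assume that $P_j\ge e^{-2\ell}$. By (2.2), $c\ell^{-2}\le\rho\le\ell^{-2}\log^4\ell$ for a constant $c>0$.

Let π be the uniform law on $\Omega=\{1,\dots,m\}\times\{-1,1\}$. For a law ν on Ω define $w(\nu)\in\mathbb R^m$ by $w_i=\nu(i,1)-\nu(i,-1)$. Write $|w|_\Sigma=(w^T\Sigma w)^{1/2}$, and let KL denote relative entropy. Define

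$$G((i,s),(l,s'))=ss'\,\Sigma_{il}\,1\{i\ne l\},$$

so that $|G|\le\rho$.

On the event $N(t)\ge j$ let $S=\{(i,\operatorname{sgn}Z_i):|Z_i|\ge x\}$, and let $w_S$ correspond to the uniform law on S. Then $|w_S|_\Sigma^2\le\rho+1/j\le4\rho$. Divide $[0,2]$ into intervals of length at most $1/\ell$. We obtain a nonrandom $y\in(0,2]$ and an event $\mathcal A\subset\{N(t)\ge j\}$ such that $P(\mathcal A)\ge P_j/(3\ell)$ and

$$y-1/\ell\le|w_S|_\Sigma/\sqrt\rho\le y\quad\text{on }\mathcal A.$$

Condition on $\mathcal A$, and draw $\xi_1,\dots,\xi_{\lfloor\ell^2\rfloor}$ uniformly from S without replacement. Expectations below refer to this experiment. The sequence is exchangeable, and

$$EG(\xi_1,\xi_2)=E\frac{|S|\,|w_S|_\Sigma^2-1}{|S|-1}=\rho\,\big(y^2+O(1/\ell)\big). \tag{4.6}$$

Let $\nu_n$ be the law of $\xi_{n+1}$ given $\xi_1,\dots,\xi_n$, and let $d_n=E\,\mathrm{KL}(\nu_n\|\pi)$.

*Step 1: an upper bound on the entropy.* Let $q=O(\ell)$. A given q-tuple can be drawn only if it lies in S. Since $\bar\Phi(x)=\gamma j/(2m)$, Lemma 1 shows that its probability is at most

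$$\frac1{P(\mathcal A)(j-q)^q}\Big(\frac{\gamma j}{2m}\Big)^q\exp\Big(x^2\sum_{b<c}G(\xi_b,\xi_c)+3q^2\rho\Big).$$

Take logarithms and expectations. The chain rule and (4.6) give

$$\sum_{n<q}\Big(d_n+\log\frac1\gamma\Big)\le-\log P_j+\frac{z\rho y^2q^2}2+o(\ell). \tag{4.7}$$

*Step 2: pinning.* By exchangeability, $d_{n+1}-d_n$ is the mutual information of $\xi_{n+1}$ and $\xi_{n+2}$ given $\xi_1,\dots,\xi_n$. In particular $d_n$ is nondecreasing. Taking $q=\lceil\ell\rceil$ in (4.7) gives $d_{\lceil\sqrt\ell\rceil}=O(\log^4\ell)$. Hence for some $n\le\sqrt\ell$, which we now fix,

$$d_{n+1}-d_n=O(\ell^{-1/2}\log^4\ell).$$

Put $Y=|w(\nu_n)|_\Sigma/\sqrt\rho$. For two independent draws from $\nu_n$, the mean of G is $|w(\nu_n)|_\Sigma^2-\|w(\nu_n)\|_2^2\le\rho Y^2$. By Pinsker's inequality,

$$EG(\xi_{n+1},\xi_{n+2})\le\rho EY^2+\rho\sqrt{2(d_{n+1}-d_n)}.$$

With (4.6) this yields $EY^2\ge y^2-O(\ell^{-1/5})$.

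On the other hand, $\nu_n$ is a mixture of uniform laws on sets $S\setminus\{\xi_1,\dots,\xi_n\}$. Its atoms are therefore at most $2\ell^{-10}$. The vector w of each component differs from the corresponding $w_S$ by at most $2n/j$ in the norm $\|\cdot\|_1$, and hence in $|\cdot|_\Sigma$. By convexity, $Y\le y+1/\ell$. Thus $(y+1/\ell)EY\ge y^2-O(\ell^{-1/5})$, and

$$EY\ge y-O(\ell^{-1/10}). \tag{4.8}$$

For $y\le\ell^{-1/10}$ this bound holds trivially.

*Step 3: a lower bound on the entropy.* Let $\rho'=(1+1/\ell)\rho$. Since $B\rho\ge\ell$, we have $\lambda_{\max}(\Sigma)\le B\rho'$. Write $w=w(\nu_n)$, suppose that $|w|_\Sigma>0$, and put $h=\Sigma w/|w|_\Sigma$. Then

$$\langle w,h\rangle=|w|_\Sigma,\qquad\|h\|_2^2\le B\rho',\qquad\langle e,h\rangle\le|e|_\Sigma\ \text{ for all }e\in\mathbb R^m.$$

In particular $|h_i|\le1$. Let $F=\{i:h_i^2>\rho'\}$, and take for e the signs of h on F and zero elsewhere. This gives $\rho'|F|^2\le|F|+\rho|F|^2$, so $|F|\le\ell/\rho=O(\ell^3)$.

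Put $g_i=h_i1\{i\notin F\}/\sqrt{\rho'}$. Then $|g_i|\le1$ and $\sum_ig_i^2\le B$. Since $\cosh(ag_i)-1\le g_i^2(\cosh a-1)$, definition (2.1) gives

$$\int e^{asg_i}\,d\pi(i,s)\le1+\frac Bm(\cosh a-1)=\frac1\gamma .$$

By the variational formula for relative entropy,

$$\mathrm{KL}(\nu_n\|\pi)+\log\frac1\gamma\ge a\langle w,g\rangle\ge\frac a{\sqrt{\rho'}}\big(|w|_\Sigma-2\ell^{-10}|F|\big)=aY-o(1).$$

The resulting bound also holds when $|w|_\Sigma=0$. Take expectations, and use (4.8), $a\le\log^2\ell$ and $d_n\ge0$. We obtain

$$d_n+\log\frac1\gamma\ge a\bar y-o(1),\qquad\text{where }\bar y=\max\Big\{y,\frac{\log(1/\gamma)}a\Big\}\le2 .$$

*Step 4: the choice of q.* Let $q=\lceil a/(z\rho\bar y)\rceil$. Then $q\le1+a^2/(z\rho\log(1/\gamma))=O(\ell)$, so (4.7) applies. By monotonicity, all but the first n terms on its left side are at least $a\bar y-o(1)$, and the first n are nonnegative. Therefore

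$$-\log P_j\ge qa\bar y-\frac{z\rho\bar y^2q^2}2-o(\ell)=\frac{a^2}{2\rho z}-o(\ell).\qquad\square$$

**Theorem 2** *Let $\limsup\gamma<1$.*

*(i) Uniformly on $\mathcal C(1,B)$, $ED(\gamma)=O(\gamma B)$.*

*(ii) Let $\ell\to\infty$ with $\ell\le\log(m/\gamma)+O(1)$. If $a(\gamma)/\sqrt\rho\ge(1+\eta)\ell$ for a fixed $\eta\in(0,1)$, then $ED(\gamma)=O(me^{-\ell})$ uniformly on $\mathcal C(\rho,B)$.*

**Proof.** Fix a small $\varepsilon_0>0$ and put $\gamma'=\gamma/(1-\varepsilon_0)$. For $j_0\ge1$ let j run over the points $j_0(1-\varepsilon_0)^{-i}\le m$, $i=0,1,\dots$. If $D(\gamma)<j_0$, then $D(\gamma)\le N(\gamma j_0/m)$. If $j\le D(\gamma)<j/(1-\varepsilon_0)$, then $N(\gamma'j/m)\ge j$. Hence

$$ED(\gamma)\le\gamma j_0+\frac1{1-\varepsilon_0}\sum_jj\,P\big(N(\gamma'j/m)\ge j\big). \tag{4.9}$$

Take $j_0=B$ in (i) and $j_0=\max\{1,me^{-\ell}/\gamma\}$ in (ii). The term $\gamma j_0$ has the required order in both cases. By (2.2), γ′ satisfies the same hypotheses as γ, with a smaller η. We rename it γ, and it remains to bound $\sum_jjP_j$.

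(i) For $s>0$ the Gaussian Hölder inequality gives $Ee^{sN(t)}\le\exp\{\gamma j(e^{sB}-1)/B\}$. Choosing $e^{sB}=1/\gamma$ yields $P_j\le(\gamma e^{1-\gamma})^{j/B}$. The base is at most $e\gamma$ and is bounded away from one. The exponents form a geometric sequence starting at 1. Thus $\sum_jjP_j=O(\gamma B)$.

(ii) The sum has $O(\ell)$ terms. In each of them $t\ge e^{-\ell}$, so $x^2\le2\ell$. Since $\gamma=O(me^{-\ell})$, it is enough to show that the sum is $O(\gamma+me^{-\ell})$. Write $a=a(\gamma)$. Enlarging the class, we may assume that

$$\sqrt\rho=\min\Big\{1,\frac a{(1+\eta)\ell}\Big\},$$

and then $\rho^{-1/2}=O(\ell)$. Fix $\varepsilon>0$ and $\omega<1$ such that $\gamma/(1-2\varepsilon)\le\omega$ for large m.

*Case 1: $a>\log^2\ell$.* Apply Lemma 3 with

$$\varrho=\ell^{-5},\qquad q=\lfloor\min\{\varepsilon j,\ell^2\}\rfloor,\qquad n=\max\{1,\lfloor\varepsilon j/\ell^2\rfloor\}.$$

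Then $qn\le\varepsilon j$ and $j/n=O(\ell^2)$. The exponential factor in (4.5) is bounded. So the second terms of (4.5) are $O(\gamma j\omega^q)$, and their sum is $O(\gamma)+O(\ell m\omega^{\ell^2})$, as required.

To bound EH, note that $\sum_l\Sigma_{il}^2=(\Sigma^2)_{ii}\le\lambda_{\max}(\Sigma)\le B$. Each index thus has at most $B\ell^{10}$ neighbors. Apply Lemma 2 with $Y_0=\pm Z_i$, taking for $Y_1,\dots,Y_d$ the variables $Z_l$ and $-Z_l$ for the neighbors l of i. Then $d\le2B\ell^{10}$ and $r=O(\ell)$. By (2.2), for large m,

$$\frac{2rdt}n=O\Big(\frac{\ell^{13}\gamma B}m\Big)=O(\ell^{13}e^{-a})\le e^{-a'},\qquad\text{where } a'=\frac{1+\eta/2}{1+\eta}\,a .$$

Summing over i and the two signs gives

$$EH\le mt\,\big(e^{-a'}t^{-\sqrt\rho}\big)^r .$$

If $r=\rho^{-1/2}$, the right side equals $me^{-a'/\sqrt\rho}\le me^{-(1+\eta/2)\ell}$. These terms sum to $o(me^{-\ell})$.

Otherwise $n<\rho^{-1/2}$, so $j=O(\ell^3)$. Using $t^{-\sqrt\rho}\le e^{a/(1+\eta)}$ and $r\ge1$, we get $EH\le\gamma j\exp(-\frac\eta4\log^2\ell)$. These terms sum to $o(\gamma)$.

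*Case 2: $a\le\log^2\ell$.* Now $\rho\le\ell^{-2}\log^4\ell$. For $j<\ell^{10}$ apply Lemma 3 with $\varrho=\rho$, $n=1$ and $q=\lfloor\min\{\varepsilon j,\ell^{1/3}\}\rfloor$. There are no neighbors, so $H=0$, and the exponential factor is again bounded. These terms are $O(\gamma j\omega^q)$ and sum to $O(\gamma)$.

For $j\ge\ell^{10}$ we use Lemma 4. It applies because (2.2) gives $\log B\ge\ell-a-O(1)$, and hence $B\rho\ge\ell$. If $P_j\le e^{-2\ell}$, then $jP_j\le me^{-2\ell}$. Otherwise we use $j=mt/\gamma\le me^{a-x^2/2}$ and $x^2\ge z-\eta\ell/2$ to get

$$jP_j\le m\exp\Big(\frac{\eta\ell}4-\frac z2-\frac{a^2}{2\rho z}+o(\ell)\Big)\le me^{-(1+\eta/2)\ell}.$$

The last step uses $z/2+a^2/(2\rho z)\ge a/\sqrt\rho=(1+\eta)\ell$. These terms also sum to $o(me^{-\ell})$. □

## 5. Optimality of the Benjamini and Hochberg procedure

Throughout this section we assume (A) and (L). We treat the two components of the risk in turn, and then give the example which shows that the boundary is exact. In Lemmas 5 and 6, $\varepsilon>0$ is fixed and so small that $\gamma=\alpha/(1-\varepsilon)$ stays bounded away from one. The number of signals is denoted by K.

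The first lemma reduces the type I component to pure noise. A similar reduction for the false discovery rate is due to Su [20].

**Lemma 5** *Whatever the p-values of the signals,*

$$V\le N\Big(\frac{\alpha K}{\varepsilon m}\Big)+D(\gamma),\qquad Q\le\frac K\varepsilon+\frac{D(\gamma)}{1-\varepsilon}.$$

*Consequently $EV\le\alpha k/\varepsilon+ED(\gamma)$.*

**Proof.** Both bounds are immediate if $Q\le K/\varepsilon$. Otherwise $V\ge Q-K\ge(1-\varepsilon)Q$. Then V of the noise p-values are at most $\alpha Q/m\le\gamma V/m$, so $D(\gamma)\ge V$. The bound on EV follows because K is independent of Z. □

**Lemma 6** *Uniformly over all correlation matrices, $\delta_AET\le(1+o(1))R_{opt}$. Along any sequence of matrices with $ED(\gamma)=O(\kappa)$ we have $\delta_AET/R_{opt}\to1$.*

**Proof.** Condition on i being a signal. Let $Q_i\ge1$ be the number of rejections when $p_i$ is replaced by zero, and define $c_i$ by $2\bar\Phi(c_i)=\alpha Q_i/m$. From the definition of BH, the signal is missed exactly when $|\mu_i+Z_i|<c_i$. The pair $(c_i,Z_i)$ is independent of $\mu_i\sim N(0,u)$.

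Shifting a symmetric interval reduces its centered normal probability. So the probability of a miss is at most

$$E\psi(c_i/\sqrt u)\le\psi\Big(\sqrt{Ec_i^2/u}\Big),\qquad\text{where } c_i^2\le2L+2\log(k/Q_i). \tag{5.10}$$

Let U count the signals $l\ne i$ with $|X_l|\ge2\sqrt L$. Given Z, it is a sum of independent indicators. Each has probability at least $2p\bar\Phi(2\sqrt{L/u})\ge cp$ for a constant $c>0$. By Chebyshev's inequality, $P(U<ck/2)=O(1/k)$.

If $U\ge ck/2$, these U p-values are at most $e^{-2L}\le\alpha U/m$ for large m, and so $Q_i\ge ck/2$. Hence

$$E\log(k/Q_i)\le\log(2/c)+O(k^{-1}\log^+k)=O(1).$$

Now (5.10), $2L\sim\log v$ and (3.3) prove the first claim.

For the second claim, Lemma 5 and (3.4) give $E(\alpha Q_i/m)=O(\kappa/m)=v^{-1/2+o(1)}$. Fix a small $\eta>0$. By Markov's inequality, with probability tending to one uniformly in i,

$$c_i\ge(1-\eta)\sqrt{\log v}\quad\text{and}\quad|Z_i|\le\eta\sqrt{\log v}.$$

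On this event the signal is missed whenever $|\mu_i|<(1-2\eta)\sqrt{\log v}$. By independence and concavity, the probability of a miss is at least $(1-2\eta-o(1))\,\psi(\sqrt{(\log v)/u})$. Let $\eta\downarrow0$. □

Define

$$J=\frac{a(\alpha)}{\sqrt\rho}=\frac1{\sqrt\rho}\operatorname{arccosh}\Big(1+\frac{(1-\alpha)m}{\alpha B}\Big).$$

**Lemma 7** *If $J/L\to\zeta\in(0,1)$ and $\Sigma=\Sigma^{\rho,B}$, then $EV\ge me^{-(\zeta+o(1))L}$.*

**Proof.** Put $r=\sqrt\rho$ and $a=a(\alpha)$. Within a block write $Z_i=rW+\sqrt{1-r^2}\,Y_i$, with independent standard normal variables. By passing to subsequences it is enough to consider two cases.

*Case 1: $a\to\infty$.* Let $b=\log(8m/(\alpha B))\sim a$, and define $x,y\ge0$ by

$$x^2=b(1+r)/r,\qquad y^2=b(1-r)/r .$$

Then $rx+\sqrt{1-r^2}\,y=x$, $\ x^2-y^2=2b$, and $(x^2+y^2)/2\sim\zeta L$. Since $\bar\Phi(x)\le e^{-b}\bar\Phi(y)$,

$$\frac{B\bar\Phi(y)}4\ge\frac{2m\bar\Phi(x)}\alpha\ge ke^{(1-\zeta-o(1))L}\to\infty .$$

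Let U be the number of nulls in a given block with $Y_i\ge y$. It is binomial with mean $(1-p)B\bar\Phi(y)$ and is independent of W. So $U\ge B\bar\Phi(y)/2$ with probability at least 1/2 for large m. If also $W\ge x$, these nulls have p-values at most $2\bar\Phi(x)\le\alpha U/m$, and all are rejected. Summing over at least $m/(2B)$ blocks gives

$$EV\ge\frac m8\,\bar\Phi(x)\bar\Phi(y)=me^{-(\zeta+o(1))L}.$$

*Case 2: a is bounded.* By (2.2) we may assume that α, $B/m$ and a have positive limits. Then $r\asymp1/L$. Fix $\eta>0$ with $(1+\eta)\zeta<1$, and put

$$b=(1+\eta)a,\qquad x^2=b/r\sim(1+\eta)\zeta L,\qquad t=2\bar\Phi(x).$$

As in Case 1, $mt/\alpha\to\infty$. The function $g(w)=P(|Z_i|\ge x\mid W=w)$ increases with $|w|$. We have $x^2r^2\to0$ and $x^2(1\mp r)/(1\pm r)=x^2\mp2b+o(1)$. The normal tail approximation therefore gives

$$g(0)\sim t,\qquad g(x)\sim t\cosh b .$$

Condition on all the block factors, and suppose that the first is at least x. The number of nulls with p-value at most t is then a sum of independent indicators. By (2.1), its mean is at least

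$$(1-o(1))\,mt\Big(1+\frac Bm(\cosh b-1)\Big)\ge(1+c)\frac{mt}\alpha$$

for a constant $c>0$. With conditional probability tending to one this number exceeds $mt/\alpha$, and then all these nulls are rejected. So for large m,

$$EV\ge\tfrac12\,mt\,\bar\Phi(x)=me^{-((1+\eta)\zeta+o(1))L}.$$

Let $\eta\downarrow0$. □

We can now prove the main result.

**Theorem 3** *Assume (A) and (L), and let $J/L\to\zeta\in[0,\infty]$.*

*(i) If $\zeta>1$, then BH is asymptotically optimal on $\mathcal C(\rho,B)$. Moreover $EV=O(\alpha mp)$ uniformly on this class.*

*(ii) If $\zeta\le1$, then*

$$\sup_{\Sigma\in\mathcal C(\rho,B)}\frac{R_{BH}(\Sigma)}{R_{opt}}=v^{(1-\zeta)/2+o(1)}.$$

*In particular the worst risk ratio tends to infinity when $\zeta<1$.*

**Proof.** We have

$$\frac{R_{BH}(\Sigma)}{R_{opt}}=\frac{EV}\kappa+\frac{\delta_AET}{R_{opt}}. \tag{5.11}$$

(i) By (2.2) we can choose ε so small that $\gamma=\alpha/(1-\varepsilon)$ satisfies $a(\gamma)/\sqrt\rho\ge(1+\eta)L$ for some $\eta>0$. Also $L\le\log(m/\gamma)+O(1)$, because $\liminf mp>0$. Theorem 2(ii) with $\ell=L$ gives $ED(\gamma)=O(me^{-L})=O(\alpha k)$.

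By Lemma 5 and (3.4), $EV=O(\alpha k)=o(\kappa)$. By Lemma 6, the last term of (5.11) tends to one along every sequence of matrices from the class. This proves uniform convergence.

(ii) If $\zeta>0$, apply Theorem 2(ii) in the same way with $\ell=\zeta'L$, for any $\zeta'\in(0,\zeta)$. This gives $EV=O(me^{-\zeta'L})$. If $\zeta=0$, use $V\le m$. By (3.4) and Lemma 6, the ratio (5.11) is at most $e^{(1-\zeta+o(1))L}$.

For $\zeta=1$ the lower bound follows from $R_{BH}(I)\ge R_{opt}$. For $\zeta<1$ take $\zeta'\in(\zeta,1)$ and $\rho_1=\{a(\alpha)/(\zeta'L)\}^2$. For large m we have $\rho_1\le\rho$, so $\Sigma^{\rho_1,B}\in\mathcal C(\rho,B)$. By Lemma 7 and (3.4), the risk ratio at this matrix is at least $e^{(1-\zeta'+o(1))L}$. Let $\zeta'\downarrow\zeta$ and recall that $L\sim\frac12\log v$. □

When only the largest eigenvalue is restricted, the boundary case can be decided as well.

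**Theorem 4** *Assume (A) and (L). BH is asymptotically optimal on the class of all correlation matrices with $\lambda_{\max}(\Sigma)\le B$ if and only if*

$$\delta_0\,\alpha B=o(R_{opt}).$$

*This condition holds whenever $B=O(mp)$.*

**Proof.** The class is $\mathcal C(1,B)$, and the condition reads $\alpha B=o(\kappa)$. Theorem 2(i) and Lemma 5 give $ED(\gamma)=O(\alpha B)$ and $EV=O(\alpha k+\alpha B)$. Sufficiency and the last assertion follow from (3.4), (5.11) and Lemma 6.

For necessity take $\Sigma=\Sigma^{1,B}$. If a block contains n nulls, they share one uniform p-value, and all are rejected when it is at most $\alpha n/m$. Therefore

$$EV\ge\lfloor m/B\rfloor\,\frac{\alpha\,En^2}m\ge\tfrac12(1-p)^2\alpha B .$$

Suppose that $\alpha B/\kappa\to c\in(0,\infty]$ along a subsequence. If $c=\infty$, the ratio (5.11) diverges. If $c<\infty$, then $ED(\gamma)=O(\kappa)$, and by Lemma 6 the lower limit of (5.11) is at least $1+c/2$. □

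**Corollary 1** *Assume (A) and (L) with $C>0$, δ constant and $p=m^{-\beta+o(1)}$, $0<\beta\le1$. Let ρ be fixed and $B=m^{b+o(1)}$. If $b+\beta\sqrt\rho<1$, then BH is asymptotically optimal on $\mathcal C(\rho,B)$. If $b+\beta\sqrt\rho>1$, its worst risk ratio is $m^{\beta-(1-b)/\sqrt\rho+o(1)}$.*

**Proof.** Here $\log v\sim2\beta\log m$, so (L) means that $\alpha\to0$ and $\log\alpha=o(\log m)$. By (2.2), $\zeta=(1-b)/(\beta\sqrt\rho)$. □

**Corollary 2** *Assume (A) and (L), and put $\rho_*=\{\operatorname{arccosh}(1/\alpha)/L\}^2$. BH is asymptotically optimal on the class of all correlation matrices with $\max_{i\ne l}|\Sigma_{il}|\le\rho$ if $\limsup\rho/\rho_*<1$. Its worst risk ratio diverges if $\liminf\rho/\rho_*>1$.*

**Proof.** Take $B=m$, so that $J/L=\sqrt{\rho_*/\rho}$, and apply Theorem 3 along subsequences. □

**Remark.** Let $C>0$. For $p=m^{-\beta}$, constant δ and the level $\alpha=1/\log m$ suggested by [17], we get $\rho_*\sim\{\log\log m/(\beta\log m)\}^2$. A fixed level satisfies (L) when $\delta\to0$ and $\log\delta=o(\log p)$. For $\alpha=0.05$ the critical value of $\sqrt\rho\,\log(1/p)$ is then $\operatorname{arccosh}20\approx3.69$.

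**Corollary 3** *Let $\rho\to0$. Theorem 3 remains true when $\mathcal C(\rho,B)$ is restricted to matrices with $\lambda_{\min}(\Sigma)\ge1-\rho$, and $R_{opt}$ is replaced by the risk $R^*(\Sigma)$ of the oracle which knows Σ.*

**Proof.** By Theorem 1, $R^*(\Sigma)/R_{opt}\to1$ uniformly on the restricted class. This class contains the matrices I and $\Sigma^{\rho_1,B}$ used for the lower bound. □

## 6. Discussion

The levels which make BH optimal under independence remain optimal, with no knowledge of Σ, up to the boundary $J\sim L$. By Lemma 6, correlation never raises the type II component of the risk above the oracle risk to first order. The boundary is thus determined entirely by false rejections. Equicorrelated blocks are least favorable on the logarithmic scale, although the classes impose no factor structure, ordering or sign pattern.

The bound on false rejections in Lemma 5 and Theorem 2 does not use the distribution of the signals. It can therefore be combined with type II bounds for other priors or for fixed sparse mean vectors.

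The results have three limitations. For $\rho<1$ and $\zeta=1$, Theorem 3 gives a risk ratio $v^{o(1)}$ but does not decide whether it tends to one. The negative statements concern the worst matrix of a class, and BH may be optimal at other members. Finally, outside the conditions of Theorem 1, a procedure which knows Σ may have a smaller risk than both BH and the oracle of [4].

## References

[1] Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.*, **52**. arXiv:2109.13601.

[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B*, **57**, 289–300.

[3] Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.*, **39**, 1551–1579.

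[4] Bogdan, M., Chakrabarti, A. and Ghosh, J. K. (2009). Bayes oracle and the asymptotic optimality of the multiple testing procedures under sparsity. Technical Report 09-02, Department of Statistics, Purdue University.

[5] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, **280**, 643–689.

[6] Delattre, S. and Roquain, E. (2011). On the false discovery proportion convergence under Gaussian equi-correlation. *Statist. Probab. Lett.*, **81**, 111–115.

[7] Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

[8] Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: asymptotics. *Ann. Statist.*, **35**, 1432–1455.

[9] Frommlet, F. and Bogdan, M. (2013). Some optimality properties of FDR controlling rules under sparsity. *Electron. J. Stat.*, **7**, 1328–1368.

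[10] Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

[11] Jain, V., Koehler, F. and Risteski, A. (2018). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. arXiv:1808.07226.

[12] Janson, S. and Ruciński, A. (2004). The deletion method for upper tail estimates. *Combinatorica*, **24**, 615–640.

[13] Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

[14] Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, **19**, 385–403.

[15] Müller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. *J. Multivariate Anal.*, **73**, 107–119.

[16] Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*, **12**, 211–227.

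[17] Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for classification under sparsity. *Ann. Statist.*, **40**, 2572–2600.

[18] Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*.

[19] Roy, R. and Bhandari, S. K. (2024). Asymptotic Bayes' optimality under sparsity for exchangeable dependent multivariate normal test statistics. *Statist. Probab. Lett.*

[20] Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

[21] Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
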